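# The approximability of rumor correction with seed and boost nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign against a rumor can pay for seed nodes, which adopt the truth immediately, and for cheaper boost nodes, which become easier to persuade. We study how to choose both under one budget in the Boosting Independent Cascade model. A seed costs as much as $c$ boosts, and the budget equals the price of an integer number of seeds. Suppose that boosting raises an influence probability $p$ to at most $1-(1-p)^\beta$, and let
$$\kappa=1-\frac{1+\ln\beta}{\beta}.$$
We give a randomized polynomial-time $(\kappa c+2)$-approximation on arbitrary directed networks. For every fixed rational $\beta>1$ and integer $c\ge1$, we prove that approximation within $\kappa c$ is NP-hard. Thus, unless NP = RP, the best ratio is determined up to an additive 2. When the boosted probabilities are unrestricted, the threshold is exactly $1/(1-e^{-1/c})$ under the same assumption. The algorithm buys only seeds. Its analysis rests on a new inequality that compares boosting a set of nodes with seeding a small random part of it.

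**Keywords:** Rumor correction, Seed nodes, Boost nodes, Budget allocation, Hardness of approximation

## 1. Introduction

Once a rumor has spread through a social network, the same network can carry a correction. An organizer can recruit some users to announce the truth, and can send other users material that makes them more receptive to their friends. These users are called seed nodes and boost nodes, respectively. Boosts are much cheaper than seeds, but they cannot start a cascade.

Zhang, Yang and Du [1] posed the *Rumor Correction Maximization* (RCM) problem, which asks for both kinds of nodes under a common budget. Its objective is not submodular. They therefore chose seeds and boosts separately, obtained a data-dependent guarantee for the boosts, and left the free allocation of the budget as their first open direction. Lin, Chen and Lui [2] had earlier explored this allocation experimentally.

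A seed can always replace a boost, so an approximation ratio of about $c$ is easy when a seed costs $c$ boosts. It is not clear that weak boosts allow anything better. Their effects multiply along paths, and a small increase in the probabilities can turn a dying cascade into a lasting one.

In this paper, we determine how much this effect costs an efficient algorithm. We say that boosts have strength $\beta$ if they raise $p$ to at most $1-(1-p)^\beta$, and we write $\kappa=1-(1+\ln\beta)/\beta$. Our contributions are as follows.

- We prove an exchange inequality for boosts of strength $\beta$ on any directed network. For any given seeds and any $h>0$, boosting a set $B$ yields at most $1+\kappa/h$ times the value obtained by seeding each node of $B$ with probability $1-e^{-h}$ instead.
- We derive a randomized $(\kappa c+2)$-approximation for RCM with strength $\beta$. The algorithm uses neither the boosted probabilities nor their price.
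- For fixed rational $\beta$ and integer $c$, we show that the ratio $\kappa c$ is NP-hard to achieve, even on acyclic networks in which every node is infectious. For unrestricted boosts, we show that it is NP-hard to beat the elementary ratio $1/(1-e^{-1/c})$ by any constant.

For example, take $\beta=2$, as in the experiments of [1], and $c=100$. The elementary ratio is about 100.5. We achieve 16.93 and prove that 15.59 is NP-hard.

Section 2 discusses earlier work. Section 3 defines the problem and states its hardness. Section 4 proves the exchange inequality and analyzes the algorithm, and Section 5 concludes. The reduction is given in Appendix A.

## 2. Background and related work

**Influence maximization.** With seeds alone, the Independent Cascade objective is submodular and can be approximated within $e/(e-1)+\varepsilon$ [3]. This is optimal by Feige's theorem [4]. We use the reverse reachable sets of Borgs et al. [5]. We also use the observation of Dughmi, Roughgarden and Yan [6] that a coverage function becomes concave when item $v$ is selected with probability $1-e^{-x_v}$.

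**Boosting and joint budgets.** Lin et al. [2] introduced the boosting model. For given seeds, they proved NP-hardness, a data-dependent ratio on general networks, and an approximation scheme on bidirected trees. Zhang et al. [1] considered a prescribed set of infectious nodes. D'Angelo, Severini and Velaj [7] gave a constant ratio for buying seeds together with links that leave those seeds. They also noted that buying only seeds loses a factor of the order of the price ratio. In their problem, purchases do not compound along a path. For RCM, we know of no earlier worst-case guarantee beyond the elementary one, and of no hardness factor that grows with $c$.

**Percolation inequalities.** Random seeding corresponds to the ghost field of percolation theory [8]. Dewan and Muirhead [9] compared two percolation parameters through the relative entropy of an exploration. Hutchcroft [10, Theorem 1.3] used their method on transitive graphs to bound cluster tails by the mean cluster size at a smaller parameter. His bound is the closest precedent for ours, and it already depends quadratically on the change of parameter. Vanneuville [11] gave a related comparison using a ghost field. We borrow the idea of changing the measure along an exploration. Our inequality allows any directed network and any boost set, and its constant matches our hardness result.

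**Hardness tools.** Our reduction uses a layered form of Label Cover, an idea due to Dinur et al. [12]. It obtains expansion by subsampling tuples, in the spirit of fortification [13]. We also need the extension of Feige's theorem proved by Ezra, Feldman and Schlesinger [14].

## 3. Model and problem formulation

### 3.1. Model

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $R\subseteq V$ be a nonempty set of infectious nodes. Each edge $e_{uv}$ has probabilities $p_{uv}\le p'_{uv}$. We use the live-edge description of the *Boosting Independent Cascade* model [1, 2].

Given a seed set $T$ and a boost set $B$, each edge $e_{uv}$ is independently *live*, with probability $p'_{uv}$ if $v\in B$ and $p_{uv}$ otherwise. A node is *active* if it can be reached from $T$ through live edges. Let $f_R(T,B)$ be the expected number of active nodes in $R$. Boosting a seed has no effect, so we may take $T\cap B=\emptyset$.

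**Definition 1.** For $t>0$, write $p^{(t)}=1-(1-p)^t$. An instance has *strength* $\beta>1$ if $p'_{uv}\le p_{uv}^{(\beta)}$ for every edge. It is *unrestricted* if no such bound is imposed.

Throughout the paper, we put
$$\xi=1-\frac1\beta,\qquad \kappa=\xi-\frac{\ln\beta}{\beta}=\sum_{i\ge2}\frac{\xi^i}{i(i-1)}. \tag{1}$$
The series shows that $\xi^2/2\le\kappa\le\xi^2$ and that $\kappa/\xi$ increases with $\xi$.

### 3.2. Problem definition

**Definition 2.** Given positive integers $c$ and $k$, the *RCM problem* is
$$\max f_R(T,B)\qquad\text{s.t. } |T|+|B|/c\le k.$$
We denote the optimum by $OPT$. A $\rho$-approximation is a feasible solution of value at least $OPT/\rho$.

**Theorem 1.** *Fix an integer $c\ge1$ and $\varepsilon>0$.*

*(a) For every fixed rational $\beta>1$, it is NP-hard to approximate $OPT$ on instances of strength $\beta$ within*
$$\frac{\xi}{1-e^{-\xi/(\kappa c)}}-\varepsilon.$$
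*In particular, it is NP-hard to approximate it within $\kappa c$. This holds even if $G$ is acyclic and $R=V$. For integer $\beta$, it holds with $p'_{uv}=p_{uv}^{(\beta)}$ on every edge.*

*(b) On unrestricted instances, it is NP-hard to approximate $OPT$ within $1/(1-e^{-1/c})-\varepsilon$.*

**Proof.** The reduction for (a) is in Appendix A. The factor $\kappa c$ follows from $1-e^{-t}<t$ for $t>0$. Part (b) follows by taking $\beta$ large, since $\xi$ and $\kappa$ then tend to 1. □

Part (a) is vacuous when its factor is below 1. Since $f_R$ can be estimated by simulation, the theorem also rules out randomized polynomial-time algorithms that find such approximate solutions, unless NP = RP.

## 4. Approximation algorithm

Let $S_r$ be the *reverse reachable* (RR) set of $r$, that is, the random set of nodes that reach $r$ when nothing is boosted. For $x\in\mathbb R_{\ge0}^V$, write $x(S)=\sum_{v\in S}x_v$ and define
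$$F(x)=\sum_{r\in R}\mathbb E\big[1-e^{-x(S_r)}\big]. \tag{2}$$
This function is increasing and concave. It equals the expected value of seeding each node $v$ independently with probability $1-e^{-x_v}$. We first bound $f_R(T,B)$ in terms of $F$, and then maximize $F$.

### 4.1. Reverse exploration

Fix disjoint sets $T$ and $B$ and a root $r$. Fix also the status of every edge whose head is outside $B$, and call these the *fixed edges*. For $u\in V$, let $D(u)$ be the set of nodes of $T\cup B$ that reach $u$ through live fixed edges. Paths of length zero are allowed.

The following procedure is used only in the analysis. It tests an edge only if a live outcome would discover a new node of $T\cup B$.

**Algorithm 1** Reverse Exploration.

1. Set $C\leftarrow D(r)$.
2. While some untested edge $e_{uv}$ has $v\in C\cap B$ and $D(u)\not\subseteq C$, test the first such edge in a fixed order. If it is live, set $C\leftarrow C\cup D(u)$.
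3. Return $C$.

**Lemma 1.** *Algorithm 1 returns exactly the nodes of $T\cup B$ that reach $r$ through live edges. If $D(r)=\emptyset$, then $C=\emptyset$. Otherwise $|C|\ge N+1$, where $N$ is the number of tested edges that are live.*

**Proof.** Every node placed in $C$ reaches $r$. Conversely, take a live path from $w\in T\cup B$ to $r$. We use induction on the number of its edges with head in $B$. If there are none, then $w\in D(r)$.

Otherwise, let $e_{uv}$ be the first such edge. Then $w\in D(u)$, and $v\in C$ by induction. If $e_{uv}$ was tested, then $D(u)$ was added to $C$. If it was not tested, the stopping rule gives $D(u)\subseteq C$. Hence $w\in C$.

The remaining claims hold because no test is made when $C$ is empty, and each live test enlarges $C$. □

### 4.2. A concave upper bound

Given $h>0$, set
$$\rho=1+\frac\kappa h,\qquad \theta=\frac1{\beta\rho},\qquad s=\frac{1-1/\rho}{1-\theta}.$$
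Then $\theta,s\in(0,1)$ and
$$\theta\beta=\frac1\rho,\qquad(1-\theta)s=1-\frac1\rho. \tag{3}$$
In particular, $\theta\beta+(1-\theta)s=1$. We will interpolate between a boosted network, with exponent $\beta$, and a weakened network, with exponent $s$.

**Lemma 2.** *We have $e^{-h}\le\beta^\theta s^{1-\theta}$. Moreover, for every $p\in[0,1]$,*
$$1-p=\big(1-p^{(\beta)}\big)^\theta\big(1-p^{(s)}\big)^{1-\theta},\qquad e^{-h}p\le\big(p^{(\beta)}\big)^\theta\big(p^{(s)}\big)^{1-\theta}. \tag{4}$$

**Proof.** Let $w=\xi/(\rho-1)$. Then $1/s=1+w$ and $\rho(1-\theta)=(\rho-1)(1+w)$. Using $(1+w)\ln(1+w)\le w+w^2/2$ and Eq. (1), we obtain
$$
\begin{aligned}
-\rho\ln\big(\beta^\theta s^{1-\theta}\big)
&=-\frac{\ln\beta}{\beta}+(\rho-1)(1+w)\ln(1+w)\\
&\le-\frac{\ln\beta}{\beta}+\xi+\frac{\xi^2}{2(\rho-1)}
\le\kappa+\frac{\kappa}{\rho-1}=\rho h.
\end{aligned}
$$
This proves the first claim. The identity in Eq. (4) follows from $\theta\beta+(1-\theta)s=1$.

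For the inequality in Eq. (4), let $a=-\ln(1-p)\in[0,\infty]$, so that $p^{(t)}/t=\int_0^ae^{-tz}\,dz$. Hölder's inequality gives
$$p=\int_0^a\big(e^{-\beta z}\big)^\theta\big(e^{-sz}\big)^{1-\theta}dz\le\Big(\frac{p^{(\beta)}}\beta\Big)^\theta\Big(\frac{p^{(s)}}s\Big)^{1-\theta}.$$
Multiply by $\beta^\theta s^{1-\theta}$ and apply the first claim. □

**Theorem 2 (Exchange inequality).** *Consider an instance of strength $\beta$. Let $0<h\le\alpha$ and $\rho=1+\kappa/h$. For all disjoint $T,B\subseteq V$,*
$$F(\alpha\mathbf 1_T+h\mathbf 1_B)\ \ge\ \frac{1-e^{-(\alpha-h)\beta\rho}}{\rho}\,f_R(T,B).$$

**Proof.** Raising $p'_{uv}$ cannot decrease the right side and does not affect the left side. We may thus assume $p'_{uv}=p_{uv}^{(\beta)}$. Put $x=\alpha\mathbf 1_T+h\mathbf 1_B$ and $\zeta=e^{-(\alpha-h)/\theta}=e^{-(\alpha-h)\beta\rho}$.

Fix $r\in R$ and condition on the fixed edges. Let $P_t$ be the law under which each edge $e_{uv}$ with $v\in B$ is independently live with probability $p_{uv}^{(t)}$, and let $\mathbb E_t$ be its expectation. Thus $P_1$ describes the unboosted network and $P_\beta$ the boosted one. We claim that the output $C$ of Algorithm 1 satisfies
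$$\mathbb E_1\big[1-e^{-x(C)}\big]\ge\frac{1-\zeta}{\rho}\,P_\beta[C\cap T\ne\emptyset]. \tag{5}$$
Both sides vanish if $D(r)=\emptyset$, so assume $D(r)\neq\emptyset$.

Algorithm 1 is a finite decision tree that does not depend on $t$. Each leaf $\ell$ determines $C$, $N$ and $j=|C\cap T|$. Its probability $P_t(\ell)$ is a product over the tested edges, with a factor $p^{(t)}_{uv}$ for each live edge and $1-p^{(t)}_{uv}$ for each other edge. Multiplying Eq. (4) over these edges gives
$$e^{-hN}P_1(\ell)\le P_\beta(\ell)^\theta P_s(\ell)^{1-\theta}.$$

By Lemma 1, $x(C)=h|C|+(\alpha-h)j\ge h(N+1)+(\alpha-h)j$. Therefore
$$
\begin{aligned}
e^{-x(C)}P_1(\ell)
&\le e^{-h}\zeta^{\theta j}P_\beta(\ell)^\theta P_s(\ell)^{1-\theta}\\
&\le\big(\beta\zeta^jP_\beta(\ell)\big)^\theta\big(sP_s(\ell)\big)^{1-\theta}\\
&\le\frac1\rho\,\zeta^jP_\beta(\ell)+\Big(1-\frac1\rho\Big)P_s(\ell).
\end{aligned}
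$$
The second line uses the first claim of Lemma 2. The third uses the weighted arithmetic–geometric mean inequality and Eq. (3).

Summing over the leaves yields $\mathbb E_1[1-e^{-x(C)}]\ge\mathbb E_\beta[1-\zeta^j]/\rho$. Since $\zeta\le1$, this implies Eq. (5).

By Lemma 1, $x(C)=x(S_r)$ in the unboosted network, and $C\cap T\ne\emptyset$ exactly when $r$ is active. The theorem follows by averaging Eq. (5) over the fixed edges and summing over $r\in R$. □

The inequality also applies to the boosting problems of [1, 2], where the seeds are given.

**Corollary 1.** *Consider an instance of strength $\beta$ and disjoint sets $T,B$. For $h>0$, let $B_h$ contain each node of $B$ independently with probability $1-e^{-h}$. Then*
$$f_R(T,B)\le\Big(1+\frac\kappa h\Big)\,\mathbb E\big[f_R(T\cup B_h,\emptyset)\big].$$
*Moreover, some $S\subseteq B$ with $|S|\le\lceil\kappa|B|\rceil$ satisfies $f_R(T\cup S,\emptyset)\ge f_R(T,B)/2$.*

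**Proof.** For the first claim, let $\alpha\to\infty$ in Theorem 2. For the second, take $h=\kappa$ and draw $\lceil\kappa|B|\rceil$ nodes independently and uniformly from $B$. They meet any fixed set $A$ with probability at least $1-e^{-\kappa|A\cap B|}$, which is the probability that $B_h$ meets $A$. Apply this to the RR sets and choose the best outcome of the draws. □

### 4.3. Estimation

Let $\mathcal P=\{x\ge0:x(V)=k\}$. We may assume $k\le n$. A *random RR set* is $S_r$ for a uniformly random $r\in R$. Given samples $A_1,\dots,A_\tau$, define
$$\hat f(S)=\frac{|R|}\tau\,\big|\{i:A_i\cap S\ne\emptyset\}\big|,\qquad \hat F(x)=\frac{|R|}\tau\sum_{i=1}^\tau\big(1-e^{-x(A_i)}\big).$$
The next algorithm combines standard tools: sampling, the Frank–Wolfe method [15], and conditional expectations.

**Algorithm 2** Concave Seed Selection.

*Input:* $G$, the probabilities $p_{uv}$, $R$, $k$, and $\varepsilon,\delta\in(0,1)$.

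1. Set $\eta=\varepsilon/5$ and $\gamma=\eta/(nk^2)$. Generate $\tau=\lceil n^2\eta^{-2}\ln(2^{n+1}/\delta)\rceil$ independent random RR sets.
2. Start from any $x\in\mathcal P$. Repeat $\lceil\gamma^{-1}\ln(2n/\eta)\rceil$ times: choose $v$ maximizing $\partial_v\hat F(x)$, and set $x\leftarrow(1-\gamma)x+\gamma k\mathbf 1_{\{v\}}$.
3. Consider the set $S$ formed by $k$ independent draws from the distribution $x/k$. Fix the draws one at a time, each time maximizing the conditional expectation of $\hat f(S)$.
4. Return $(S,\emptyset)$.

**Lemma 3.** *Algorithm 2 runs in time polynomial in the input size, $1/\varepsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$,*
$$f_R(S,\emptyset)\ge(1-\varepsilon)\max_{x\in\mathcal P}F(x).$$

**Proof.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat f(S')-f_R(S',\emptyset)|\le\eta$ for all $S'\subseteq V$. Averaging over random seed sets then gives $|\hat F(x)-F(x)|\le\eta$ for all $x$.

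Let $g=\max_{\mathcal P}\hat F-\hat F(x)$ during step 2. By concavity, the derivative of $\hat F$ in the direction $k\mathbf 1_{\{v\}}-x$ is at least $g$. The second derivative along this segment is at least $-nk^2$. Hence one iteration replaces $g$ by at most $(1-\gamma)g+\gamma\eta/2$. Initially $g\le n$, so at the end $g\le\eta$.

In step 3, the draws meet $A_i$ with probability $1-(1-x(A_i)/k)^k\ge1-e^{-x(A_i)}$. The conditional probabilities have the same explicit form. Thus this step takes polynomial time and gives $\hat f(S)\ge\hat F(x)$.

Altogether, $f_R(S,\emptyset)\ge\max_{\mathcal P}F-3\eta$. Placing all the weight on one node of $R$ shows that $\max_{\mathcal P}F\ge1-1/e>3/5$, and the lemma follows. □

### 4.4. Worst-case approximation

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 returns a solution of value at least $(1-\varepsilon)OPT/\rho^+$, where one may take*

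*(a) $\rho^+=1/(1-e^{-1/c})$ on every instance;*

*(b) $\rho^+=\dfrac{e}{e-1}+\kappa\max\{c,1/\xi\}$ on instances of strength $\beta$.*

*For $\varepsilon=1/(10(c+2))$, it is a $(\kappa c+2)$-approximation on instances of strength $\beta$.*

**Proof.** Let $(T,B)$ be optimal, with $T\cap B=\emptyset$. By Lemma 3 and the monotonicity of $F$, it suffices to find $x\ge0$ with $x(V)\le k$ and $F(x)\ge OPT/\rho^+$.

(a) On a live path from $T$, the part after the last node of $T\cup B$ uses no boosted edge. Hence $OPT\le f_R(T\cup B,\emptyset)$. The vector $x=\mathbf 1_{T\cup B}/c$ has $x(V)\le k$, and Eq. (2) gives $F(x)\ge(1-e^{-1/c})f_R(T\cup B,\emptyset)$.

(b) Let $h=\min\{1/c,\xi\}$ and $x=\mathbf 1_T+h\mathbf 1_B$. Then $x(V)\le k$ and $(1-h)\beta\ge1$. Theorem 2 with $\alpha=1$ gives
$$\frac{OPT}{F(x)}\le\frac{\rho}{1-e^{-\rho}}=\rho+\frac{\rho}{e^\rho-1}\le\rho+\frac1{e-1}=\frac e{e-1}+\frac\kappa h,$$
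where we used $\rho\ge1$.

For the last statement, we check that one of the two bounds is at most $\kappa c+1.9$. If $c=1$, use (a). If $c\ge1/\xi$, use (b). Otherwise $\xi<1/2$, so $\kappa/\xi\le1-\ln2$ by Eq. (1), and (b) is less than 1.9. Finally, $(\kappa c+1.9)/(1-\varepsilon)\le\kappa c+2$ for the stated $\varepsilon$. □

Theorems 1 and 3, together with $\xi^2/2\le\kappa\le\xi^2$, give our main result.

**Corollary 2.** *Assume NP $\ne$ RP and fix an integer $c\ge1$. Let $\rho^*$ be the infimum of the ratios achievable for RCM in randomized polynomial time. On unrestricted instances,*
$$\rho^*=\frac1{1-e^{-1/c}}.$$
*On instances of any fixed rational strength $\beta>1$,*
$$\kappa c<\rho^*\le\kappa c+2.$$
*In the latter case $\rho^*=\Theta\big(1+(1-1/\beta)^2c\big)$, with absolute implied constants.*

## 5. Conclusion

Assuming NP $\ne$ RP, we have determined the approximability of choosing seeds and boosts jointly at a fixed price ratio. The answer is exact for unrestricted boosts and is within an additive 2 for boosts of a fixed strength. For weak boosts, the ratio stays bounded as $c$ grows precisely when $\beta-1=O(1/\sqrt c)$.

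These are worst-case statements, and boosts can be valuable on a particular network. One can run a boosting heuristic alongside Algorithm 2 and keep the better solution.

Three questions remain. The first is the exact additive term for finite $\beta$. The second is whether the same lower bound holds on undirected networks. The third is whether other diffusion models admit an exchange inequality with a matching hardness result.

## Appendix A. Proof of Theorem 1(a)

We build a layered network in which an unboosted cascade shrinks by a factor $\lambda<1$ per layer, where $\lambda$ is close to $\ln\beta/(\beta-1)$. A satisfying assignment identifies boost nodes of which a fraction $\xi$ become active in every layer. If there is no such assignment, boosts are almost useless, and each seed accounts for about $1/(1-\lambda)$ activations. The quotient $c\,\xi(1-\lambda)$ tends to $\kappa c$.

Apart from the notation of Section 3, the symbols in this appendix are local to it.

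### A.1. Known results and parameters

**Fact 1** (Label Cover [16, 17], in the regular form used in [4]). *For every $\eta>0$, a formula can be transformed in polynomial time into a bipartite graph on $X\cup Y$, regular on each side, with constant-size alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling $\sigma$ satisfies the edge $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.*

**Fact 2** ([14, Proposition 3.2], extending [4]). *For every $\epsilon\in(0,1/e)$, a formula can be transformed in polynomial time into a family $\mathcal F$ of subsets of a set $\Omega$ and an integer $q$. If the formula is satisfiable, some $q$ members cover $\Omega$. Otherwise, any $\ell$ members cover at most $(1-e^{-\ell/q}+\epsilon)|\Omega|$ elements.*

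The cited proposition covers all $\ell/q$ up to any chosen constant, and the bound is trivial once $\ell/q\ge\ln(1/\epsilon)$. We may assume that every element lies in some member of $\mathcal F$, since otherwise the formula is known to be unsatisfiable.

Fix $\epsilon\in(0,1/e)$, a positive multiple $L$ of $c$, and a rational $\lambda$ with $\ln\beta/(\beta-1)<\lambda<1$. Put
$$H=\frac{L+c}{1-\lambda},\qquad \gamma=1-e^{-\beta\lambda\xi}-\xi=\frac1\beta-e^{-\lambda(\beta-1)}>0.$$
Choose large integers $M$ and $d$, and then a small $\eta>0$, such that
$$\frac{2H^{3/2}}{\sqrt M}+\frac{2H}{\sqrt d}+M^2\eta\le\frac\epsilon\beta. \tag{6}$$
All these parameters are constants. Apply Facts 1 and 2 to the same formula.

### A.2. Construction

**Questions and labels.** Let $Z_L$ be a one-point set, and define
$$Z_{i-1}=(X\times[q]\times Z_i)^d\quad(1\le i\le L),\qquad Q_i=Y\times[q]\times Z_i\quad(0\le i\le L).$$
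The members of $Q_i$ are the *questions* of layer $i$. Each is a nested tuple with a constant number of entries from $X$, $Y$ and $[q]$. We call $w$ the *slot* of the question $(y,w,z)$.

A *label* of layer $i$ writes one symbol at each position of this tuple. The symbol belongs to $\Sigma_X$, $\Sigma_Y$ or $\mathcal F$, according as the position holds an entry from $X$, $Y$ or $[q]$.

**Moves.** Consider a question $\big(y_0,w_0,(x_j,w_j,z_j)_{j=1}^d\big)\in Q_{i-1}$. A *move* $\omega$ from it consists of an index $j\in[d]$ and a neighbor $y$ of $x_j$. It leads to the question $(y,w_j,z_j)\in Q_i$.

The move defines a map $\pi_\omega$ from labels of layer $i-1$ to labels of layer $i$. This map keeps the symbols on $w_j$ and $z_j$, and applies $\pi_{x_jy}$ to the symbol on $x_j$. By regularity, every question has the same number $\Delta$ of moves, and a uniform move from a uniform question leads to a uniform question.

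**Sites and links.** Choose a polynomially bounded common multiple $N$ of the numbers $|Q_i|$ such that, for every $i$,
$$m_i:=N/|Q_i|\ge\gamma^{-2}\ln\Big(\epsilon^{-1}\sum_{j=0}^L|Q_j|\Big).$$
Let $U_i=Q_i\times[m_i]$. We call its $N$ members *sites* and regard them as copies of questions.

A *link* of layer $i$ is a triple $(u,\omega,v)$, where $u\in U_{i-1}$, $\omega$ is a move from the question of $u$, and $v\in U_i$ is a copy of the resulting question. Both ends of a uniform link are uniform. Each site of $U_{i-1}$ starts $\Delta m_i$ links, and each site of $U_i$ ends $\Delta m_i$ links.

**The network.** Call an edge *sure* if $p=p'=1$. There are three kinds of nodes.

1. There is a *gate* $(u,a)$ for every site $u$ and every label $a$ of its layer.
2. There is a *relay* $(u,\omega,b)$ for every site $u$ outside layer $L$, every move $\omega$ from its question, and every $b$ in the image of $\pi_\omega$. It receives a sure edge from each gate $(u,a)$ with $\pi_\omega(a)=b$.
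3. In each layer $i\ge1$, partition the sites into *groups* of $q$ sites that differ only in their slot. Each group has its own copy of $\Omega$, whose members are *targets*. A gate $(u,a)$ has sure edges to those targets of its group that lie in the set written by $a$ on the slot.

Finally, for each link $(u,\omega,v)$ of layer $i$, join every relay $(u,\omega,b)$ to the gate $(v,b)$. This edge has probability $p_i=\lambda/(\Delta m_i)$ and a rational boosted probability $p'_i$ with
$$\max\{p_i,\,1-e^{-\beta p_i}\}\le p_i'\le p_i^{(\beta)}.$$
The interval has inverse-polynomial length, so such a number can be found in polynomial time. For integer $\beta$, we take its right endpoint. Bernoulli's inequality gives $p'_i\le\beta p_i$.

Let $R$ be the set of targets, and let $k=N+LN/c$. The network is acyclic, has polynomial size, and has strength $\beta$.

### A.3. The satisfiable case

**Claim 1.** *If the formula is satisfiable, then $OPT\ge(1-\epsilon)\xi|R|$.*

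**Proof.** Fix a labeling $\sigma$ that satisfies all edges, and sets $F_1,\dots,F_q\in\mathcal F$ that cover $\Omega$. The *honest label* of a question writes $\sigma(x)$, $\sigma(y)$ and $F_w$ on entries $x$, $y$ and $w$, respectively. Each map $\pi_\omega$ takes the honest label to the honest label. Seed the honest gates of layer 0 and boost the honest gates of all other layers. This costs exactly $k$.

Call layer $i$ *good* if, for each of its questions, at least $\xi m_i$ copies have an active honest gate. Layer 0 is good.

Condition on all edges into gates of layers at most $i-1$, and suppose that layer $i-1$ is good. The links ending at a site $v\in U_i$ form classes, one for each question and move leading to the question of $v$. Each class has one link from every copy of its starting question. Hence at least $\xi\Delta m_i$ distinct active relays point to the honest gate of $v$.

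The honest gates of layer $i$ are therefore active independently, each with probability at least
$$1-e^{-\beta p_i\xi\Delta m_i}=1-e^{-\beta\lambda\xi}=\xi+\gamma.$$
By Hoeffding's inequality, a given question violates goodness with probability at most $e^{-2\gamma^2m_i}$. A union bound shows that all layers are good with probability at least $1-\epsilon$.

It follows that every honest gate is active with probability at least $(1-\epsilon)\xi$. Every target receives a sure edge from an honest gate, which proves the claim. □

### A.4. The unsatisfiable case

In the next two claims, $(u,\omega,v)$ is a uniform link of a fixed layer $i\ge1$.

**Claim 2.** *For all real functions $\phi$ on $U_{i-1}$ and $\psi$ on $U_i$,*
$$\mathbb E[\phi(u)\psi(v)]\le\mathbb E[\phi]\,\mathbb E[\psi]+\sqrt{\mathbb E[\phi^2]\,\mathbb E[\psi^2]/d}.$$

**Proof.** Let $\bar\psi(x,w,z)$ be the average of $\psi$ over all copies of the questions $(y,w,z)$ with $y$ adjacent to $x$. Then
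$$\mathbb E[\psi(v)\mid u]=\frac1d\sum_{j=1}^d\bar\psi(x_j,w_j,z_j).$$
The $d$ terms are independent, and each has variance at most $\mathbb E[\psi^2]$. Thus this conditional expectation has variance at most $\mathbb E[\psi^2]/d$. Apply the Cauchy–Schwarz inequality to its covariance with $\phi(u)$. □

**Claim 3.** *Suppose that the formula is unsatisfiable. For every assignment of a label $a_u$ to each site $u$, we have $\Pr[\pi_\omega(a_u)=a_v]\le\eta$.*

**Proof.** Condition on the index $j$ of the move, the two copy indices, and all entries of $u$ other than $x_j$. The remaining pair $(x_j,y)$ is a uniform Label Cover edge. Now $u$ depends only on $x_j$, and $v$ depends only on $y$. The symbols that $a_u$ and $a_v$ write on these entries therefore define a labeling of $X\cup Y$. This labeling satisfies the edge $x_jy$ whenever $\pi_\omega(a_u)=a_v$. The claim follows from Fact 1. □

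**Claim 4.** *If the formula is unsatisfiable, then*
$$OPT\le(1-e^{-t}+\epsilon)|R|,\qquad\text{where } t=\frac{1/c+1/L+\epsilon}{1-\lambda}.$$

**Proof.** Take a feasible pair $(T,B)$. Boosting a relay or a target has no effect. A seed at such a node can be moved to a gate that has a sure edge to it. We may thus assume that $T$ and $B$ consist of gates. Let $T_i$ and $B_i$ be their parts in layer $i$.

Write $P(\cdot)$ for the probability that a node is active, with value zero for a relay that does not exist. Define
$$\mu_u=\sum_aP(u,a),\qquad \nu_v=|\{b:(v,b)\in B\}|,\qquad A_i=\sum_{u\in U_i}\mu_u.$$
For a relay, the union bound gives
$$P(u,\omega,b)\le\min\Big\{1,\sum_{a:\,\pi_\omega(a)=b}P(u,a)\Big\}. \tag{7}$$
Since the network is acyclic, whether a relay is active is independent of its outgoing edges. Hence every gate $(v,b)\notin T$ of layer $i\ge1$ satisfies
$$P(v,b)\le p_i\big(1+(\beta-1)\mathbf 1_B(v,b)\big)\sum_{(u,\omega,v)}P(u,\omega,b), \tag{8}$$
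where the sum is over the links ending at $v$.

*A first bound.* Apply Eqs. (7) and (8) to the gates outside $T\cup B$, and bound the probabilities of the other gates by 1. Since $p_i\Delta m_i=\lambda$, we get $A_i\le|T_i|+|B_i|+\lambda A_{i-1}$. Also $A_0=|T_0|$ and $|T|+|B|\le ck=(L+c)N$. Summing over $i$ gives $\sum_iA_i\le HN$. Thus, for a uniform link of any layer,
$$\mathbb E[\mu_u]\le H,\qquad\mathbb E[\nu_v]\le H. \tag{9}$$

*The contribution of boosts.* For a uniform link $(u,\omega,v)$ of layer $i$, let
$$W_i=\sum_{b:\,(v,b)\in B}P(u,\omega,b).$$
There are $N\Delta m_i$ links. Applying Eq. (8) to all gates outside $T$ therefore yields
$$A_i\le|T_i|+\lambda A_{i-1}+(\beta-1)\lambda N\,\mathbb E[W_i]. \tag{10}$$
By Eq. (7), $W_i\le\min\{\mu_u,\nu_v\}\le\sqrt{\mu_u\nu_v}$. We bound $\mathbb E[W_i]$ by considering three kinds of links.

First take the links with $\mu_u>M$. Let $\phi(u)=\sqrt{\mu_u}\,\mathbf 1[\mu_u>M]$ and $\psi(v)=\sqrt{\nu_v}$. By Eq. (9), we have $\mathbb E[\phi]\le H/\sqrt M$ and $\mathbb E[\psi]\le\sqrt H$, and both second moments are at most $H$. By Claim 2, these links contribute at most $H^{3/2}/\sqrt M+H/\sqrt d$ to $\mathbb E[W_i]$.

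The links with $\nu_v>M$ contribute at most the same amount, by placing the indicator in $\psi$ instead.

For the remaining links, label the sites independently at random. A site $u\in U_{i-1}$ with $\mu_u\le M$ takes label $a$ with probability $P(u,a)/M$. A site $v\in U_i$ with $\nu_v\le M$ takes each of its boosted labels with probability $1/M$. All remaining probability is assigned arbitrarily. By Eq. (7), a link with $\mu_u,\nu_v\le M$ has $\pi_\omega(a_u)=a_v$ with probability at least $W_i/M^2$. By Claim 3, these links contribute at most $M^2\eta$.

Eq. (6) now gives $\mathbb E[W_i]\le\epsilon/\beta$. Summing Eq. (10) over the layers, we obtain
$$\sum_{i=0}^LA_i\le\frac{k+\epsilon LN}{1-\lambda}=tLN.$$

*The targets.* There are $LN/q$ groups, so a uniformly random group has at most $tq$ active gates in expectation. By Fact 2, a group with $\ell$ active gates has at most $(1-e^{-\ell/q}+\epsilon)|\Omega|$ active targets. This bound is increasing and concave in $\ell$, so the claim follows from Jensen's inequality. □

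### A.5. The gap

Claims 1 and 4 give the gap $(1-\epsilon)\xi/(1-e^{-t}+\epsilon)$. Let $\epsilon\to0$, $L\to\infty$ and $\lambda\downarrow\ln\beta/(\beta-1)$. Since $1-\ln\beta/(\beta-1)=\kappa/\xi$, the gap tends to
$$\frac{\xi}{1-e^{-\xi/(\kappa c)}}.$$
Suitable constants therefore give the factor in Theorem 1(a).

It remains to make every node infectious. Let $n_0$ be the number of nodes constructed so far. Attach $J=\lceil n_0/\epsilon\rceil$ private leaves to each target by sure edges, and let all nodes be infectious. A seed on a leaf can be moved to its parent, and boosting a leaf has no effect. The new optimum thus lies between $J\cdot OPT$ and $J\cdot OPT+n_0\le J(OPT+\epsilon)$, so the limiting gap is unchanged. □
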